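\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}

\title{Occupation times of monotone stochastic flows\\ with applications to reflected L\'evy processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quotation}{\small
\noindent{\bf Abstract}\:\:
We study the time $\alpha(t)$ that a Markov process started at a level $\tau$ spends at or below that level, assuming that the process is generated by an order-preserving stochastic flow on the line. The main result is a Spitzer-type formula for the double transform of $\alpha(t)$, together with a factorization of the exponential law into the occupation times of the process and of its Siegmund dual. For nonexpansive flows on an interval we deduce a stick-breaking representation of $\alpha(t)$ at every fixed time. This covers all L\'evy processes reflected at one or two barriers, whereas the formula of Starreveld, Bekker and Mandjes requires the absence of negative jumps. For one barrier we also prove a Sparre Andersen identity at every finite level. Finally, we obtain the upper large deviations of $\alpha(t)/t$ without moment conditions, at all but at most one point.
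}\end{quotation}

\section{Introduction}

Let $Q(\cdot)$ be a real-valued process started at a level $\tau$, and let
\begin{equation}\label{occ}
\alpha(t)=\int_0^t 1_{\{Q(s)\le\tau\}}\dd s .
\end{equation}
We write $e_q$ for an exponential random variable with mean $q^{-1}$, independent of everything else. Starreveld, Bekker and Mandjes \cite[Thm.\ 3.1]{SBM} computed the double transform $\E e^{-\theta\alpha(e_q)}$ when the successive pairs of sojourn times below and above $\tau$ are i.i.d. For a spectrally positive L\'evy process reflected at its infimum they deduced \cite[Thm.\ 3.4]{SBM} that
\begin{equation}\label{SBMformula}
\E e^{-\theta\alpha(e_q)}=\frac{\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)}{\theta W^{(\theta)}_{\psi(q)}(\tau)+\psi(q)Z^{(\theta)}_{\psi(q)}(\tau)},
\end{equation}
in the scale function notation recalled in Remark \ref{rem:sp}. The derivation uses that the process always re-enters $[0,\tau]$ at the point $\tau$. With jumps in both directions the point of re-entry carries information from one cycle to the next, and the renewal structure is in general lost. In this paper we replace the renewal hypothesis by the requirement that two copies of the process driven by the same noise never cross.

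\paragraph{Scope \& contributions}
Our main result, Theorem \ref{main}, gives the double transform for every monotone flow in the sense of Section \ref{sec:model}, in terms of the same system driven by a periodic repetition of its noise. It also shows that $\alpha(e_q)$ and an independent occupation time of the dual process add up to an exponential random variable. For nonexpansive flows on an interval, $\alpha(e_q)$ is infinitely divisible and the transform can be inverted in $q$ (Theorem \ref{stick}). For example, let $Q(\cdot)$ be the reflection at zero of an \emph{arbitrary} L\'evy process $X(\cdot)$, and put $Q_0(s)=X(s)-\inf_{u\le s}X(u)$. Then
\begin{equation}\label{spitzer}
\E e^{-\theta\alpha(e_q)}=\exp\left(-\int_0^\infty \frac{e^{-qt}}{t}\,\E\big[1-e^{-\theta A(t)}\big]\dd t\right),
\end{equation}
where
\begin{equation}\label{Alevy}
A(t)=1_{\{X(t)\le0\}}\int_0^t 1_{\{\max(Q_0(s),\,Q_0(t)+X(s))\le\tau\}}\dd s .
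\end{equation}
For this model we also extend the Sparre Andersen identity, which \cite[Cor.\ 3.1]{SBM} recovers in the limit $\tau\to\infty$, to every finite $\tau$ (Theorem \ref{SA}). If the descending Wiener--Hopf factor is a finite mixture of exponential laws, the transform is a ratio of two determinants, and \eqref{SBMformula} is the $1\times1$ case (Proposition \ref{det}). Further results concern other initial states, an arcsine law for symmetric flows, and large deviations.

Our framework contains the L\'evy and storage models of \cite{SBM}, but not all alternating renewal processes, and we do not revisit the central limit theorem of that paper. Like Spitzer's identity, the general formulas are exact representations, which reduce to closed forms only under further assumptions.

\paragraph{Relation to existing literature}
For L\'evy processes with one-sided jumps there is a well-developed theory of occupation times based on scale functions \cite{LRZ,LP,NP}; reflected processes are treated in \cite{LP}. It has an extension to one-sided Markov additive processes \cite{CKLP}, and a finite-buffer model with phase-type input is solved in \cite{SBM2}. For general L\'evy processes \emph{without} reflection see \cite{WZY,ADP,Pit}. In that case \eqref{spitzer} holds with $A(t)=t1_{\{X(t)\le0\}}$; this is a form of the classical identities of Sparre Andersen and Spitzer, see \cite[Ch.\ VI]{Ber} and \cite[Prop.\ 1]{Pit}. The corresponding stick-breaking representation goes back to \cite{PUB}. To our knowledge, Theorems \ref{main}, \ref{stick} and \ref{SA} are new already for reflected L\'evy processes.

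Several ingredients are borrowed. We turn moments of $\alpha(e_q)$ into persistence probabilities by Poisson sampling, as in \cite{ADP,Pit}. Lemma \ref{cycle} adapts Feller's cyclic argument for random walks \cite[Ch.\ XII]{Fel}. For autoregressive chains with continuous symmetric innovations, the second identity in \eqref{renewal} below is \cite[Thm.\ 3]{ABRS}, and a Baxter--Spitzer factorization for autoregressive chains with positive drift appears in \cite{DS}. The dual process is that of \cite{Sie,AS}. Identities that link the orbit of one distinguished point with periodic orbits are known from kneading theory \cite{MT,BR}, and the block structure of shift-invariant orders on $\Z$, which underlies Lemma \ref{leader}, is described in \cite{BS}. The alternating Wiener--Hopf steps of Section \ref{sec:levyproof} are used for exit problems in \cite{AI}.

\paragraph{Organization}
Section 2 introduces monotone flows and the main examples, and Section 3 states the results. Section 4 proves the main theorem, Section 5 treats nonexpansive flows, Section 6 the large deviations, and Section 7 the Sparre Andersen identity. The determinant formula is derived in the appendix.

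\section{Model and Applications}

\subsection{Model description}\label{sec:model}

Let $E\subset\R$ be closed and fix $\tau\in E$. A \emph{monotone flow} is a family of random maps $F_{s,t}:E\to E$, $-\infty<s\le t<\infty$, jointly measurable in all arguments, with the following two properties.
\begin{itemize}
\item[(F1)] The maps are nondecreasing and left-continuous, $F_{s,s}$ is the identity, and $F_{r,t}=F_{s,t}\circ F_{r,s}$ for $r\le s\le t$.
\item[(F2)] For $t_0\le\dots\le t_n$ the maps $F_{t_{k-1},t_k}$ are independent, and the law of $F_{s,t}$ depends only on $t-s$.
\end{itemize}
By left-continuity a map is determined by countably many of its values, so that compositions are measurable. We call the flow \emph{nonexpansive} if moreover $E$ is an interval and $|F_{s,t}(x)-F_{s,t}(y)|\le|x-y|$ for all arguments.

The Markov process $Q_x(t)=F_{0,t}(x)$ has occupation time $\alpha_x(t)$, defined as in \eqref{occ}. We omit the subscript when $x=\tau$. The \emph{Siegmund dual} is $Q^*(t)=\sup\{x\in E:F_{-t,0}(x)\le\tau\}$, with $\sup\emptyset=-\infty$. For $x\in E$ we have $Q^*(t)\ge x$ if and only if $F_{-t,0}(x)\le\tau$. We put
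\[
\alpha^*(t)=\int_0^t1_{\{Q^*(s)<\tau\}}\dd s=\int_0^t1_{\{F_{-s,0}(\tau)>\tau\}}\dd s .
\]

\paragraph{Periodic noise}
For $t>0$ let $F^t$ be the family of maps that satisfies (F1), agrees with $F$ on $[0,t]$, and is invariant under the time shift by $t$. Let $G=F_{0,t}$, with iterates $G^m$, and define
\begin{equation}\label{apm}
a^+(t)=\lim_{m\to\infty}\int_0^t1_{\{F_{0,s}(G^m(\tau))\le\tau\}}\dd s,\qquad
a^-(t)=\lim_{m\to\infty}\int_0^t1_{\{G^m(F_{s,t}(\tau))>\tau\}}\dd s .
\end{equation}
The limits exist because every orbit of a nondecreasing map is monotone. They are the long-run occupation times per period, under $F^t$, of the process and of its dual. With $U$ uniform on $[0,1]$ and independent of the flow, let
\[
V(t)=\min\{a^+(t),a^-(t)\}+U\,|a^+(t)-a^-(t)| .
\]
For a nonexpansive flow we also define
\begin{equation}\label{Adef}
A(t)=\sup\{\alpha_x(t):x\in E,\ G(x)\le x\},
\end{equation}
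with $A(t)=0$ if there is no such $x$. In this case $G(x)-x$ is continuous and nonincreasing. If $G$ has a smallest fixed point $w$, then $A(t)=\alpha_w(t)$ is the occupation time over one period of the lowest periodic path.

\subsection{Reflected L\'evy processes}\label{sec:levy}

Let $X(\cdot)$ be any real L\'evy process, with time indexed by $\R$. Reflection at zero is the nonexpansive flow on $[0,\infty)$ given by
\begin{equation}\label{refl}
F_{s,t}(x)=\max\Big\{x+X(t)-X(s),\ X(t)-\inf_{s\le u\le t}X(u)\Big\}.
\end{equation}
Here $G(x)\le x$ if and only if $X(t)\le0$ and $x\ge Q_0(t)$. Hence \eqref{Adef} reduces to \eqref{Alevy}.

\paragraph{Storage models}
More generally, consider ${\rm d}Q={\rm d}X-r(Q)\dd t$ on $[0,K]$, $K\le\infty$, with reflection at the finite endpoints and a nondecreasing Lipschitz release rate $r$. The solution maps are limits of compositions of Euler steps followed by projection on $[0,K]$. For small step size these steps are nondecreasing and $1$-Lipschitz, so the flow is nonexpansive. The choice $r=0$ gives the finite buffer with arbitrary L\'evy input.

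Monotone flows that need not be nonexpansive arise, for instance, when i.i.d.\ continuous nondecreasing maps are applied to a L\'evy process at the epochs of an independent Poisson process.

\section{Overview of results}

Throughout, $q>0$ and $\theta\ge0$.

\subsection{Transform of $\alpha(t)$}

\begin{theorem}\label{main}
For every monotone flow the following hold.
\begin{itemize}
\item[(i)] For every $t>0$, $V(t)$ is uniformly distributed on $[0,t]$.
\item[(ii)] The double transforms of the occupation times are
\begin{align}
\int_0^\infty e^{-qt}\,\E e^{-\theta\alpha(t)}\dd t&=\frac1q\exp\left(-\theta\int_0^\infty e^{-qt}\,\E\big[e^{-\theta V(t)};\,Q(t)\le\tau\big]\dd t\right),\label{main1}\\
\int_0^\infty e^{-qt}\,\E e^{-\theta\alpha^*(t)}\dd t&=\frac1q\exp\left(-\theta\int_0^\infty e^{-qt}\,\E\big[e^{-\theta V(t)};\,Q(t)>\tau\big]\dd t\right).\label{main2}
\end{align}
\item[(iii)] The sum of independent copies of $\alpha(e_q)$ and $\alpha^*(e_q)$ is distributed as $e_q$.
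\end{itemize}
\end{theorem}

For an arbitrary initial state there is a ratio formula, which plays the role of \cite[Thm.\ 3.1]{SBM}.

\begin{proposition}\label{start}
For every monotone flow and every $x\in E$,
\[
\E e^{-\theta\alpha_x(e_q)}=1-\frac{\theta L_x}{1+\theta L_\tau},\qquad
L_x=\int_0^\infty e^{-qt}\,\E\big[e^{-\theta\alpha^*(t)};\,Q^*(t)\ge x\big]\dd t .
\]
\end{proposition}

If the process is its own dual, part (iii) determines the law of $\alpha(t)$.

\begin{corollary}\label{arcsine}
Consider a monotone flow of homeomorphisms of $\R$ with $F_{0,t}^{-1}\eqd F_{0,t}$ and $\Pb(Q(t)=\tau)=0$ for all $t>0$. Then, for every $t>0$, $\alpha(t)/t$ has the density $1/(\pi\sqrt{u(1-u)})$ on $(0,1)$.
\end{corollary}

For example, take a symmetric L\'evy process with a Gaussian component, and double or halve its value by a fair coin toss at independent Poisson epochs. The fraction of time spent below the starting point is exactly arcsine distributed, whatever the starting point.

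\subsection{Distribution of $\alpha(t)$}

Let $\ell_i=\xi_i\prod_{j<i}(1-\xi_j)$, $i\ge1$, where the $\xi_i$ are i.i.d.\ uniform on $[0,1]$.

\begin{theorem}\label{stick}
For every nonexpansive flow, \eqref{spitzer} holds with $A(t)$ as in \eqref{Adef}. In particular, $\alpha(e_q)$ is infinitely divisible. Moreover, for every $t>0$,
\begin{equation}\label{sb}
\alpha(t)\eqd\sum_{i=1}^\infty A_i(t\ell_i),
\end{equation}
where the $A_i(\cdot)$ are i.i.d.\ copies of $A(\cdot)$, independent of $(\ell_i)$.
\end{theorem}

\subsection{Large Deviations Result}

In \cite[Thm.\ 3.3]{SBM} the sojourn times are subject to moment conditions, and the existence of the limiting cumulant generating function is assumed. Monotone flows need neither hypothesis.

\begin{theorem}\label{LD}
For every monotone flow, $\lambda(\theta)=\lim_{t\to\infty}t^{-1}\log\E e^{\theta\alpha(t)}$ exists for $\theta\ge0$. For $\theta>0$,
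\begin{equation}\label{lambda}
\lambda(\theta)=\inf\Big\{q>0:\int_0^\infty e^{-qt}\,\E\big[e^{\theta V(t)};\,Q(t)\le\tau\big]\dd t<\infty\Big\}.
\end{equation}
With $\lambda^*(r)=\sup_{\theta\ge0}(\theta r-\lambda(\theta))$, we have
\[
\lim_{t\to\infty}\frac1t\log\Pb(\alpha(t)>rt)=-\lambda^*(r)
\]
for every real $r$, except possibly $r_0=\sup\{r:\lambda^*(r)<\infty\}$.
\end{theorem}

\subsection{Reflected L\'evy processes}

All models of Section \ref{sec:levy} are monotone flows, and Theorem \ref{stick} applies to the reflected and storage models there. We now specialize to \eqref{refl}. Let
\[
g_t=\max\{s\in[0,t]:Q_0(s)=0\text{ or }Q_0(s-)=0\}
\]
be the last zero of the process started empty.

\begin{theorem}\label{SA}
For every L\'evy process reflected at zero, every $\tau\ge0$ and every $t>0$,
\[
\int_0^t1_{\{Q_\tau(s)\le\tau\}}\dd s\ \eqd\ \int_0^{g_t}1_{\{Q_0(s)\le\tau\}}\dd s .
\]
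\end{theorem}

As $\tau\to\infty$, the left side becomes the time that $X(\cdot)$ spends in $(-\infty,0]$ and the right side becomes $g_t$. This limit is the classical Sparre Andersen identity.

For the last result, fix $q$. Let $\sigma$ be the law of $\sup_{0\le s\le e_q}X(s)$ and let $I=-\inf_{0\le s\le e_q}X(s)$. Suppose that
\begin{equation}\label{hyper}
\Pb(I>y)=\sum_{j=1}^m\gamma_je^{-\psi_jy},\quad y\ge0,\qquad\text{where }\gamma_j,\psi_j>0\text{ and }\sum_j\gamma_j=1 .
\end{equation}
This holds, with arbitrary positive jumps, if $X(\cdot)$ has a Gaussian component and its negative jumps are compound Poisson with hyperexponential sizes \cite{LM}. Put $k(y)=\sum_j\gamma_j\psi_je^{\psi_jy}$. With $\star$ denoting convolution on $[0,\infty)$, and functions identified with measures of that density, define
\begin{gather*}
\nu=\sum_{n\ge1}(\theta/q)^n\,\sigma^{\star n}\star k^{\star(n-1)},\qquad
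W_i(x)=\int_{[0,x]}e^{-\psi_iy}\,\nu({\rm d}y),\\
Z_{ij}=\delta_{ij}+\gamma_j\psi_j\int_0^\tau e^{(\psi_j-\psi_i)x}W_j(x)\dd x .
\end{gather*}

\begin{proposition}\label{det}
Consider a L\'evy process reflected at zero that satisfies \eqref{hyper}. With the matrix $Z=(Z_{ij})$ and the column vectors $W=(W_i(\tau))$ and $\gamma=(\gamma_j)$,
\[
\E e^{-\theta\alpha(e_q)}=\frac{\det Z}{\det(Z+W\gamma^{\top})}.
\]
Zeros in $\theta$ of the denominator, if any, are isolated, and there the ratio is defined by continuity.
\end{proposition}

\begin{remark}\label{rem:sp}
Let $X(\cdot)$ be spectrally positive and not a subordinator. Let $\phi(s)=\log\E e^{-sX(1)}$, with right inverse $\psi(\cdot)$. By \cite[Ch.\ VII]{Ber}, \eqref{hyper} holds with $m=1$ and $\psi_1=\psi(q)$, and $\sigma$ has Laplace transform $q(s-\psi_1)/(\psi_1(\phi(s)-q))$. Summing a geometric series shows that, for large $s$, the transform of $\nu$ is
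\[
\frac{\theta}{\psi_1}\,\frac{s-\psi_1}{\phi(s)-q-\theta}.
\]
The scale function $W^{(\theta)}_{\psi(q)}$ has transform $1/(\phi(s+\psi_1)-q-\theta)$, and $Z^{(\theta)}_{\psi(q)}(\tau)=1+\theta\int_0^\tau W^{(\theta)}_{\psi(q)}(x)\dd x$. Hence $W_1=\theta W^{(\theta)}_{\psi(q)}/\psi(q)$ and $Z_{11}=Z^{(\theta)}_{\psi(q)}(\tau)$, and Proposition \ref{det} becomes \eqref{SBMformula}.
\end{remark}

\section{Proof of Theorem \ref{main}}

The flow induces a total order on the time axis, which takes over the role that the heights of a random walk play in fluctuation theory. For $s<s'$ we write
\[
s\prec s'\quad\text{if }F_{s,s'}(\tau)\le\tau,\qquad\qquad s'\prec s\quad\text{if }F_{s,s'}(\tau)>\tau .
\]

\begin{lemma}\label{order}
For any family of maps satisfying (F1), the relation $\prec$ is a strict total order.
\end{lemma}

\begin{proof}
Any two distinct times are comparable in exactly one way, so it suffices to exclude cycles of length three. Let $r<s<t$. If $r\prec s\prec t$, then $F_{r,t}(\tau)=F_{s,t}(F_{r,s}(\tau))\le F_{s,t}(\tau)\le\tau$, so $r\prec t$. If $t\prec s\prec r$, then $F_{r,t}(\tau)\ge F_{s,t}(\tau)>\tau$, so $t\prec r$.
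\end{proof}

\paragraph{Poisson sampling}
Let $0=T_0<T_1<\cdots$ be the epochs of an independent Poisson process of rate $q$. The maps $M_k=F_{T_{k-1},T_k}$ are i.i.d. We abbreviate $T_i\prec T_j$ to $i\prec j$. Put $p_0(x)=p_0^*=1$ and, for $n\ge1$,
\begin{align*}
p_n(x)&=\Pb(Q_x(T_i)\le\tau\text{ for }1\le i\le n),\\
p_n^*&=\Pb(n\prec i\text{ for }0\le i<n),\\
f_n(x)&=\Pb(Q_x(T_n)\le\tau,\ n\prec i\text{ for }0<i<n).
\end{align*}
We write $p_n=p_n(\tau)$ and $f_n=f_n(\tau)$. Thus $p_n$ is the probability that $0$ is the $\prec$-least element of $\{0,\dots,n\}$.

The vector $(T_1,\dots,T_n)$ has density $q^ne^{-qs_n}$ on $\{0<s_1<\dots<s_n\}$. Also, $(F_{T_{n-k},T_n})_{k\le n}$ has the same law as $(F_{-T_k,0})_{k\le n}$. Writing powers of occupation times as multiple integrals, we therefore find
\begin{gather}
\E\,\alpha_x(e_q)^n=n!\,q^{-n}p_n(x),\qquad \E\,\alpha^*(e_q)^n=n!\,q^{-n}p^*_n,\label{moments}\\
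f_n(x)=\frac{q^n}{(n-1)!}\int_0^\infty e^{-qt}\,\E\big[\alpha^*(t)^{n-1};\,Q^*(t)\ge x\big]\dd t .\label{fn}
\end{gather}

\begin{lemma}\label{ren}
For $n\ge1$ and $x\in E$,
\begin{equation}\label{renewal}
p_n(x)=\sum_{k=1}^nf_k(x)\,p_{n-k},\qquad\qquad \sum_{k=0}^np_k^*\,p_{n-k}=1 .
\end{equation}
\end{lemma}

\begin{proof}
The comparisons of $k$ with earlier indices depend only on $M_1,\dots,M_k$. Those with later indices depend only on $M_{k+1},\dots,M_n$. Hence $k$ is the $\prec$-least element of $\{0,\dots,n\}$ with probability $p_k^*p_{n-k}$, which gives the second identity.

Now let $k$ be the $\prec$-least element of $\{1,\dots,n\}$, and suppose that $Q_x(T_k)\le\tau$. For $k<i\le n$ we have $Q_x(T_i)\le F_{T_k,T_i}(\tau)\le\tau$. For $0<i<k$, the inequality $Q_x(T_i)>\tau$ would imply $Q_x(T_k)\ge F_{T_i,T_k}(\tau)>\tau$. So the event defining $p_n(x)$ occurs if and only if $Q_x(T_k)\le\tau$. Summing over the values of $k$, and using the same independence, gives the first identity.
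\end{proof}

\paragraph{The periodic order}
Fix $n$ and repeat $M_1,\dots,M_n$ periodically. Lemma \ref{order}, applied to $F^{T_n}$, gives a total order $\prec$ on $\Z$. It is invariant under the shift by $n$ and agrees with the previous order on $\{0,\dots,n\}$. Call $j$ a \emph{ladder index} if $j\prec i$ for all $i>j$. Let $N$ be the number of ladder indices in one period, and let $c_n=\Pb(N\ge1)$.

\begin{lemma}\label{cycle}
As power series,
\begin{equation}\label{gf}
\sum_{n\ge0}p_nz^n=\Big(1-\sum_{n\ge1}f_nz^n\Big)^{-1}=\exp\Big(\sum_{n\ge1}\frac{c_n}{n}z^n\Big).
\end{equation}
\end{lemma}

\begin{proof}
The first equality follows from \eqref{renewal} with $x=\tau$. Call a pair $k<k'$ a \emph{block} if $k\prec k'$ and $k'\prec i$ for all $k<i<k'$. For $0\le k<k'\le n$ this event depends only on $M_{k+1},\dots,M_{k'}$ and has probability $f_{k'-k}$.

We claim that the ladder indices in $[0,n]$ are exactly $0=k_0<\dots<k_r=n$ if and only if every $(k_{l-1},k_l)$ is a block. Suppose that these pairs are blocks, and continue the $k_l$ periodically. By transitivity each $k_l$ precedes all later indices. An index strictly between $k_{l-1}$ and $k_l$ is preceded by $k_l$, so it is not a ladder index. Conversely, let $k<k'$ be consecutive ladder indices. The $\prec$-least element of $\{k+1,\dots,k'\}$ is a ladder index by transitivity, so it equals $k'$. Hence $(k,k')$ is a block.

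It follows that $\Pb(0\text{ is a ladder index},\,N=r)$ is the coefficient of $z^n$ in $(\sum_kf_kz^k)^r$. The law of $(M_1,\dots,M_n)$ is invariant under cyclic shifts, so this probability also equals $(r/n)\,\Pb(N=r)$. Dividing by $r$ and summing over $r\ge1$ shows that $c_n/n$ is the coefficient of $z^n$ in $-\log(1-\sum_kf_kz^k)$.
\end{proof}

For a random walk, $c_n$ is determined by the sign of the $n$-th partial sum. For a flow it depends on the whole period, and the next lemma identifies it. Conditioning on $T_n=t$ means that $T_1,\dots,T_{n-1}$ are the order statistics of $n-1$ uniform points of $(0,t)$, independent of each other and of the flow.

\begin{lemma}\label{leader}
For all $n\ge1$ and $t>0$,
\[
\E\big[(V(t)/t)^{n-1}\big]=\frac1n,\qquad
\Pb(N\ge1\mid T_n=t)=n\,\E\big[(V(t)/t)^{n-1};\,Q(t)\le\tau\big].
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a distinguished class.}
Call a residue class $[i]$ modulo $n$ \emph{rising} if $i\prec i+n$, and \emph{falling} otherwise. By shift invariance, $m\mapsto i+mn$ is $\prec$-increasing in the first case and $\prec$-decreasing in the second.

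Write $[i]\lesssim[j]$ if $i'\preceq j'$ for some $i'\in[i]$ and $j'\in[j]$. This relation is total. It is transitive because, by shift invariance, one of the two representatives may be prescribed. Give the $n$ classes independent uniform marks. Among the $\lesssim$-minimal classes, call the one with the largest mark the \emph{leader}.

\emph{Step 2: $N\ge1$ if and only if the leader is rising.}
Let $j$ be a ladder index. The leader has a representative $i\preceq j$. If the leader were falling, then $i+mn\prec j$ for all $m\ge1$, which is impossible once $i+mn>j$.

Conversely, let the leader $[i]$ be rising, and let $[k]$ be any falling class. There are representatives with $i'\prec k'$, and then $i'+mn\prec k'+mn$ for all $m$. Taking $m$ large shows that every element of $[i]$ precedes every element of $[k]$. Consequently the $\prec$-least of the rising indices in $\{0,\dots,n-1\}$ precedes all other nonnegative integers, so it is a ladder index.

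\emph{Step 3: symmetry.}
Given $T_n=t$, the gaps $T_k-T_{k-1}$ are exchangeable. By (F2), the joint law of the maps and the marks is then invariant under cyclic shifts. The class $[0]$ is rising exactly when $Q(t)\le\tau$. Hence, given $T_n=t$,
\begin{equation}\label{sym}
\Pb([0]\text{ is the leader})=\frac1n,\qquad
\Pb(N\ge1)=n\,\Pb([0]\text{ is the leader},\,Q(t)\le\tau).
\end{equation}

\emph{Step 4: conditioning on the flow.}
Given $T_n=t$, the order on $\Z$ is the order induced by $F^t$ on the times $T_k+mt$. For $s\in(0,t)$ and $m\in\Z$, let $\varepsilon_m(s)$ be the indicator of $0\prec s+mt$ under $F^t$. Explicitly, for $m\ge0$,
\[
\varepsilon_m(s)=1_{\{F_{0,s}(G^m(\tau))\le\tau\}},\qquad
\varepsilon_{-m-1}(s)=1_{\{G^m(F_{s,t}(\tau))>\tau\}} .
\]
The relation $0\prec s+mt$ is equivalent to $-mt\prec s$, and $m\mapsto-mt$ is $\prec$-monotone. So $\varepsilon_m(s)$ is monotone in $m\in\Z$, in a direction that does not depend on $s$. By \eqref{apm}, the set of $s$ with $\varepsilon_m(s)=1$ for all $m$ has measure $\min\{a^+(t),a^-(t)\}$. The set of $s$ for which both values occur has measure $|a^+(t)-a^-(t)|$.

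For a sample point in the first set, $[0]$ lies strictly below its class with respect to $\lesssim$. For a point in the second set the two classes are tied, and for any other point $[0]$ lies strictly above. Thus $[0]$ is the leader exactly when each of the other $n-1$ points either lies in the first set, or lies in the second set and has a smaller mark than $[0]$. Given the flow and the mark $U$ of $[0]$, this has probability $(V(t)/t)^{n-1}$. Inserting this in \eqref{sym} proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
By Lemma \ref{leader}, the bounded variable $V(t)/t$ has the moments of the uniform law, which proves (i). Integrating the second identity of that lemma against the density $q^nt^{n-1}e^{-qt}/(n-1)!$ of $T_n$ gives
\begin{equation}\label{cn}
\frac{c_n}{n}=\frac{q^n}{(n-1)!}\int_0^\infty e^{-qt}\,\E\big[V(t)^{n-1};\,Q(t)\le\tau\big]\dd t .
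\end{equation}
For $|\theta|<q$, put $z=-\theta/q$ in \eqref{gf}. By \eqref{moments} the left side is $\E e^{-\theta\alpha(e_q)}$, and \eqref{cn} yields \eqref{main1}. Since $\alpha(t)$ and $V(t)$ lie in $[0,t]$, both sides are analytic on ${\rm Re}\,\theta>-q$. Hence \eqref{main1} holds for all $\theta\ge0$.

In the same way, \eqref{moments} and the second identity in \eqref{renewal} give
\[
\E e^{-\theta\alpha(e_q)}\ \E e^{-\theta\alpha^*(e_q)}=\frac{q}{q+\theta},
\]
which is (iii). Finally, by (i),
\[
\theta\int_0^\infty e^{-qt}\,\E e^{-\theta V(t)}\dd t=\int_0^\infty e^{-qt}\,\frac{1-e^{-\theta t}}{t}\dd t=\log\frac{q+\theta}{q},
\]
so \eqref{main2} follows from \eqref{main1} and (iii).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{start}}]
By \eqref{fn}, $\sum_{n\ge1}f_n(x)(-\theta/q)^n=-\theta L_x$ for $|\theta|<q$. The first identity in \eqref{renewal} then gives $\E e^{-\theta\alpha_x(e_q)}=1-\theta L_x\,\E e^{-\theta\alpha(e_q)}$, and this extends to all $\theta\ge0$ by analyticity. Taking $x=\tau$ shows that $\E e^{-\theta\alpha(e_q)}=1/(1+\theta L_\tau)$, and the formula follows.
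\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{arcsine}}]
Here $Q^*(s)=F_{-s,0}^{-1}(\tau)$, and $F_{-s',0}^{-1}=F_{-s',-s}^{-1}\circ F_{-s,0}^{-1}$ for $s<s'$. So $Q^*(\cdot)$ and $Q(\cdot)$ have the same finite-dimensional distributions. As $\Pb(Q(t)=\tau)=0$, we get $p_n^*=p_n$. Theorem \ref{main}(iii) now gives $\E e^{-\theta\alpha(e_q)}=\sqrt{q/(q+\theta)}$. This is also the transform of $\zeta e_q$, with $\zeta$ an independent arcsine variable. Uniqueness of Laplace transforms in $q$ and continuity in $t$ give $\alpha(t)\eqd\zeta t$.
\end{proof}

\section{Proof of Theorem \ref{stick}}

For nonexpansive flows, ladder indices can be described through periodic paths.

\begin{lemma}\label{nonexp}
Let the flow be nonexpansive and let $0\le s_1<\dots<s_n<t$. The order induced by $F^t$ on the times $s_i+mt$, $m\in\Z$, has a ladder index if and only if some $x\in E$ satisfies $G(x)\le x$ and $F_{0,s_i}(x)\le\tau$ for all $i$.
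\end{lemma}

\begin{proof}
Suppose that $s_j$ precedes all later sample times, and put $x=F_{s_j,t}(\tau)$. Then $F_{0,s_i}(x)=F^t_{s_j,s_i+t}(\tau)\le\tau$ for all $i$. Taking $i=j$ gives $G(x)\le F_{s_j,t}(\tau)=x$.

Conversely, let $x$ be as stated. Put $y=F_{0,s_1}(x)$ and $\tilde G=F_{0,s_1}\circ F_{s_1,t}$. Then $\tilde G(y)=F_{0,s_1}(G(x))\le y$. The set
\[
\{u\in E:F_{s_1,s_i}(u)\le\tau\text{ for all }i\}
\]
is closed, contains $y$, and is bounded above by $\tau$. Let $b$ be its maximum. Then $F_{s_1,s_j}(b)=\tau$ for some $j$: if $b=\tau$ we can take $j=1$, and if $b<\tau$ this follows from continuity and maximality, because $E$ is an interval containing $\tau$.

Nonexpansiveness gives $\tilde G(b)\le\tilde G(y)+b-y\le b$. Therefore
\[
F^t_{s_1,s_i+mt}(b)=F_{s_1,s_i}(\tilde G^m(b))\le\tau\qquad\text{for all $i$ and all }m\ge0 .
\]
This path is at $\tau$ at time $s_j$, so $s_j$ precedes all later sample times.
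\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{stick}}]
The sets $\{s\in[0,t):F_{0,s}(x)\le\tau\}$ decrease in $x$. Their union $H$ over all $x$ with $G(x)\le x$ therefore has measure $A(t)$, and the condition of Lemma \ref{nonexp} says that all $s_i$ belong to $H$.

Let the $s_i$ be the order statistics of $n$ independent uniform points of $[0,t)$. Read the $n$ cyclic gaps starting from one of these points, chosen at random. They have the law of $(T_k-T_{k-1})_{k\le n}$ given $T_n=t$. Given the points, the maps across the gaps are independent, and the map across a gap of length $d$ has the law of $F_{0,d}$. By (F1) and (F2) this includes the map $F_{0,s_1}\circ F_{s_n,t}$. Hence
\[
\Pb(N\ge1\mid T_n=t)=\E\big[(A(t)/t)^n\big],\qquad\text{so that}\qquad
\frac{c_n}{n}=\frac{q^n}{n!}\int_0^\infty\frac{e^{-qt}}{t}\,\E\big[A(t)^n\big]\dd t .
\]
Substituting this in \eqref{gf} with $z=-\theta/q$, and continuing analytically as before, proves \eqref{spitzer}. Since $0\le A(t)\le t$, this is a L\'evy--Khintchine formula.

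The points $e_q\ell_i$ form a Poisson process on $(0,\infty)$ with intensity $t^{-1}e^{-qt}\dd t$ \cite[Ch.\ 9]{Kin}. Let $h(t)$ be the Laplace transform at $\theta$ of the right side of \eqref{sb}. By the exponential formula for marked Poisson processes, $\E h(e_q)$ equals the right side of \eqref{spitzer} for every $q$. Thus $h(t)=\E e^{-\theta\alpha(t)}$ for almost every $t$. Conditioning on $\ell_1$ gives
\[
h(t)=\frac1t\int_0^t\E e^{-\theta A(s)}\,h(t-s)\dd s .
\]
A convolution of bounded functions on $[0,\infty)$ is continuous, so $h$ is continuous on $(0,\infty)$. So is $t\mapsto\E e^{-\theta\alpha(t)}$, and the equality holds for every $t>0$.
\end{proof}

\section{Proof of Large Deviations Result}

\begin{proof}[\textbf{Proof of Theorem \ref{LD}}]
We use a subadditivity argument of the usual kind \cite[Section 6.1]{DZ}. For $t>0$ and $a\ge0$ let $b(t,a)=\Pb(\alpha(t)\ge a,\,Q(t)\le\tau)$. On $\{Q(t)\le\tau\}$ we have $Q(t+s)\le F_{t,t+s}(\tau)$ for all $s\ge0$. Hence, by (F2),
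\[
b(t+t',a+a')\ge b(t,a)\,b(t',a').
\]
Define
\[
J(r)=\inf\Big\{-\sum_iw_i\log b(t_i,a_i):\ \sum_iw_it_i\le1,\ \sum_iw_ia_i\ge r\Big\},
\]
where the infimum is over finite, possibly empty, families with $w_i>0$. The function $J$ is convex and nondecreasing. It vanishes for $r\le0$ and is infinite for $r>1$.

Concatenate $\lfloor w_it\rfloor$ intervals of length $t_i$ for each $i$. Their total length is at most $t$, and $\alpha(\cdot)$ is nondecreasing, so
\begin{equation}\label{lower}
\liminf_{t\to\infty}\frac1t\log\Pb(\alpha(t)>rt)\ge-J(r')\qquad\text{whenever }r<r' .
\end{equation}
Let $J^*(\theta)=\sup_r(\theta r-J(r))$, which lies in $[0,\theta]$ for $\theta\ge0$. By \eqref{lower}, $\liminf t^{-1}\log\E e^{\theta\alpha(t)}\ge J^*(\theta)$.

A family with one element shows that $b(s,a)\le e^{-sJ(a/s)}$. Therefore
\[
\E\big[e^{\theta\alpha(s)};\,Q(s)\le\tau\big]\le1+\theta\int_0^se^{\theta a}\,b(s,a)\dd a\le(1+\theta s)\,e^{sJ^*(\theta)} .
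\]
Since $e^{\theta\alpha(t)}=1+\theta\int_0^te^{\theta\alpha(s)}1_{\{Q(s)\le\tau\}}\dd s$, we obtain the matching upper bound. Thus $\lambda(\theta)$ exists and equals $J^*(\theta)$.

For $\theta<0$ we have $J^*(\theta)=\infty$. By convex duality, $\lambda^*$ is therefore the lower semicontinuous hull of $J$. In particular $r_0=\sup\{r:J(r)<\infty\}$, and at every $r\ne r_0$ the $[0,\infty]$-valued function $J$ is continuous and equals $\lambda^*$. The tail asymptotics now follow from \eqref{lower} and Chernoff's bound.

Finally, the two outer series in \eqref{gf} have nonnegative coefficients, so they agree in $[1,\infty]$ at $z=\theta/q$ for every $\theta>0$. By \eqref{moments} and \eqref{cn}, the integral in \eqref{lambda} is finite exactly when $\E e^{\theta\alpha(e_q)}$ is. The latter is finite for $q>\lambda(\theta)$ and infinite for $0<q<\lambda(\theta)$, which proves \eqref{lambda}.
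\end{proof}

\section{Proof of Theorem \ref{SA}}\label{sec:levyproof}

For the flow \eqref{refl} we have $M_k(x)=S_k+(x-I_k)^+$, where
\[
I_k=X(T_{k-1})-\inf_{T_{k-1}\le u\le T_k}X(u),\qquad S_k=X(T_k)-\inf_{T_{k-1}\le u\le T_k}X(u).
\]
By the Wiener--Hopf factorization \cite[Ch.\ VI]{Ber}, all these variables are independent, each $I_k$ is distributed as $I$, and each $S_k$ has law $\sigma$. (The compound Poisson case follows by adding a drift and letting it tend to zero.) For $i\le j$ put
\[
R_{i,j}=S_i-I_{i+1}+S_{i+1}-\dots-I_j+S_j .
\]
Induction on $j$ gives
\begin{equation}\label{lindley}
F_{T_{i-1},T_j}(x)=\max\Big\{x-I_i+R_{i,j},\ \max_{i\le l\le j}R_{l,j}\Big\}.
\end{equation}

\begin{proof}[\textbf{Proof of Theorem \ref{SA}}]
Let $B_n$ be the event that $R_{i,j}\le\tau$ for all $1\le i\le j\le n$. By \eqref{moments} and \eqref{lindley},
\begin{equation}\label{SA1}
\E\,\alpha(e_q)^n=n!\,q^{-n}\,\Pb\Big(B_n,\ \max_{j\le n}R_{1,j}\le I_1\Big).
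\end{equation}
Expanding the $n$-th power as for \eqref{moments}, now with the density of $(T_1,\dots,T_{n+1})$, gives
\[
\E\,\alpha_0(g_{e_q})^n=n!\,q^{-n}\,\Pb\big(Q_0(T_j)\le\tau\text{ for }j\le n,\ T_n\le g_{T_{n+1}}\big).
\]
Almost surely $X(\cdot)$ is continuous at $T_n$. Then $T_n\le g_{T_{n+1}}$ means that $Q_0(\cdot)$ has infimum zero over $[T_n,T_{n+1}]$, which by \eqref{refl} is equivalent to $Q_0(T_n)\le I_{n+1}$. By \eqref{lindley}, $Q_0(T_j)=\max_{i\le j}R_{i,j}$. Hence
\begin{equation}\label{SA2}
\E\,\alpha_0(g_{e_q})^n=n!\,q^{-n}\,\Pb\Big(B_n,\ \max_{i\le n}R_{i,n}\le I_{n+1}\Big).
\end{equation}
Reversing the sequence $(I_1,S_1,I_2,\dots,S_n,I_{n+1})$ preserves its law. It exchanges $I_1$ with $I_{n+1}$, and $R_{i,j}$ with $R_{n+1-j,n+1-i}$. So \eqref{SA1} and \eqref{SA2} are equal.

Both variables are bounded by $e_q$, so their moments determine their laws. Thus $\alpha(e_q)\eqd\alpha_0(g_{e_q})$ for all $q$, and $\E e^{-\theta\alpha(t)}=\E e^{-\theta\alpha_0(g_t)}$ for almost every $t$. The set of $s$ with $Q_0(s)=0$ or $Q_0(s-)=0$ is closed, so $t\mapsto g_t$ is right-continuous. The equality therefore holds for all $t$.
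\end{proof}

\appendix
\section{Appendix}

\begin{proof}[\textbf{Proof of Proposition \ref{det}}]
We compute the middle expression of \eqref{gf}. By \eqref{lindley},
\[
f_n=\Pb\big(R_{i,n}\le\tau\text{ for }1\le i\le n,\ \ R_{i,n}>I_i\text{ for }2\le i\le n,\ \ R_{1,n}\le I_1\big).
\]
Let $\mu_n$ be the law of $R_{1,n}$ restricted to the first two groups of conditions; it is a subprobability measure on $[0,\tau]$. By \eqref{hyper}, $f_n=\sum_j\gamma_j\int e^{-\psi_jw}\mu_n({\rm d}w)$.

We have $R_{i-1,n}=R_{i,n}-I_i+S_{i-1}$, and the density of $I$ at $y>0$ is $k(-y)$. Hence, on $[0,\tau]$,
\[
\mu_1=\sigma,\qquad\mu_{n+1}=\sigma\star h_n,\qquad\text{where }h_n(y)=\int_{(y,\tau]}k(y-w)\,\mu_n({\rm d}w).
\]
For $|\theta|<q$ put $z=-\theta/q$ and
\[
\mu=\sum_{n\ge1}z^n\mu_n,\qquad v_j=\int e^{-\psi_jw}\mu({\rm d}w),\qquad u(y)=\sum_j\gamma_j\psi_jv_je^{\psi_jy}.
\]
Then $\sum_nf_nz^n=\gamma^\top v$ and $\sum_nz^nh_n=u-k\star\mu$. So, on $[0,\tau]$,
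\[
\mu=-\frac\theta q\,\sigma\star(\delta_0+u)+\frac\theta q\,\sigma\star k\star\mu .
\]
The mass of $k^{\star n}$ on $[0,\tau]$ is at most $(k(\tau)\tau)^n/n!$. We may therefore iterate this equation, which gives $\mu=-\nu\star(\delta_0+u)$ on $[0,\tau]$. Integrating against $e^{-\psi_iw}$ yields
\[
v_i=-W_i(\tau)-\sum_j\gamma_j\psi_jv_j\int_0^\tau e^{(\psi_j-\psi_i)x}W_j(x)\dd x,
\]
that is, $Zv=-W$. For small $\theta$ the matrix $Z$ is invertible, and \eqref{moments} and \eqref{gf} give
\[
\E e^{-\theta\alpha(e_q)}=\frac1{1+\gamma^\top Z^{-1}W}=\frac{\det Z}{\det(Z+W\gamma^\top)} .
\]
By the bound on $k^{\star n}$, both determinants are entire functions of $\theta$, and both equal $1$ at $\theta=0$. The identity extends to all $\theta\ge0$ by analytic continuation.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AI} H. Albrecher and J. Ivanovs (2017). Strikingly simple identities relating exit problems for L\'evy processes under continuous and Poisson observations. \emph{Stochastic Process. Appl.} 127.

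\bibitem{ABRS} G. Alsmeyer, A. Bostan, K. Raschel and T. Simon. Persistence for a class of order-one autoregressive processes and Mallows--Riordan polynomials. arXiv:2112.03016.

\bibitem{AS} S. Asmussen and K. Sigman (1996). Monotone stochastic recursions and their duals. \emph{Probab. Engrg. Inform. Sci.} 10.

\bibitem{ADP} F. Aurzada, L. D\"oring and H. H. Pitters. Occupation times and areas derived from random sampling. arXiv:2406.09886.

\bibitem{BR} V. Baladi and D. Ruelle (1996). Sharp determinants. \emph{Invent. Math.} 123.

\bibitem{BS} G. Barkley and D. Speyer (2024). Combinatorial descriptions of biclosed sets in affine type. \emph{Comb. Theory} 4.

\bibitem{Ber} J. Bertoin (1996). \emph{L\'evy Processes}. Cambridge University Press.

\bibitem{CKLP} I. Czarna, A. Kaszubowski, S. Li and Z. Palmowski (2020). Fluctuation identities for omega-killed spectrally negative Markov additive processes and dividend problem. \emph{Adv. Appl. Probab.} 52.

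\bibitem{DZ} A. Dembo and O. Zeitouni (1998). \emph{Large Deviations Techniques and Applications}, 2nd ed. Springer.

\bibitem{DS} T. Donnart and T. Simon. Persistence probabilities of autoregressive chains with continuous innovations. Preprint (cited from memory; not used in the proofs).

\bibitem{Fel} W. Feller (1971). \emph{An Introduction to Probability Theory and Its Applications}, Vol.\ II, 2nd ed. Wiley.

\bibitem{Kin} J. F. C. Kingman (1993). \emph{Poisson Processes}. Oxford University Press.

\bibitem{LM} A. Lewis and E. Mordecki (2008). Wiener--Hopf factorization for L\'evy processes having positive jumps with rational transforms. \emph{J. Appl. Probab.} 45.

\bibitem{LP} B. Li and Z. Palmowski (2018). Fluctuations of omega-killed spectrally negative L\'evy processes. \emph{Stochastic Process. Appl.} 128.

\bibitem{LRZ} R. Loeffen, J.-F. Renaud and X. Zhou. Occupation times of intervals until first passage times for spectrally negative L\'evy processes. arXiv:1207.1592.

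\bibitem{MT} J. Milnor and W. Thurston (1988). On iterated maps of the interval. In \emph{Dynamical Systems}, Lecture Notes in Math. 1342. Springer.

\bibitem{NP} K. Noba and J.-L. P\'erez. Fluctuation theory for spectrally negative L\'evy processes killed by additive functionals. arXiv:2604.19924.

\bibitem{PUB} J. Pitman and G. Uribe Bravo (2012). The convex minorant of a L\'evy process. \emph{Ann. Probab.} 40.

\bibitem{Pit} H. H. Pitters. A Poisson representation of the positive sojourn time of L\'evy processes. arXiv:2509.11776.

\bibitem{Sie} D. Siegmund (1976). The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Ann. Probab.} 4.

\bibitem{SBM} N. J. Starreveld, R. Bekker and M. Mandjes. Occupation times of alternating renewal processes with L\'evy applications. arXiv:1602.05131.

\bibitem{SBM2} N. J. Starreveld, R. Bekker and M. Mandjes (2018). Occupation times for the finite buffer fluid queue with phase-type ON-times. \emph{Oper. Res. Lett.} 46.

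\bibitem{WZY} L. Wu, J. Zhou and S. Yu. Occupation times of general L\'evy processes. arXiv:1604.00097.

\end{thebibliography}

\end{document}
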